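# GRAPH-BASED SEMI-SUPERVISED LEARNING BEYOND GAUSSIAN MIXTURES: A PHASE TRANSITION IN THE FLUCTUATIONS OF THE NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai and Couillet obtained the limiting scores of Laplacian semi-supervised learning on Gaussian mixtures whose dimension $p$ is proportional to the sample size. We extend their theorem to mixtures with norms of order $\sqrt p$, bounded third central moments in every direction, and squared class separation $o(\sqrt p)$. The normalized squared norms must concentrate, at an arbitrarily slow rate, unless the kernel is the heat kernel.

We then find where the Gaussian picture ends. Suppose that the normalized squared norms have the same law in all classes, with fluctuations of size $\sigma\to0$ and a non-atomic limiting shape. For bounded class separation and a decreasing kernel whose logarithm has nonzero curvature, there is a transition at $\sigma\asymp p^{-1/4}$. At this scale the limiting error rate can be random. Above it, every bounded normalization, PageRank included, performs at chance level. When the common law of the norms has itself a non-atomic limit, every analytic kernel that is not an exponential performs at chance level.

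***Index Terms***— semi-supervised learning, graphs, non-Gaussian mixtures, universality, phase transition

## 1. INTRODUCTION

Graph-based semi-supervised methods spread the known labels along a graph with weights $W_{ij}=f(\|x_i-x_j\|^2/p)$. A normalization exponent $\alpha$ selects the standard Laplacian [4], the normalized Laplacian [5] or the PageRank method [6].

For Gaussian mixtures with $n$ and $p$ of the same order, Mai and Couillet [1] showed that the scores are asymptotically Gaussian for $\alpha$ near the PageRank value $-1$, and computed their means and covariances. The full proof appears in [2], and [3] builds a centered algorithm for the same Gaussian model. These works use the linearization of kernel matrices of [7, 8], which rests on the convergence of all pairwise distances to one constant. Experiments in [1] suggest that the first two moments of the classes determine the performance on non-Gaussian data too. We know of no theorem that settles when this is so for these algorithms.

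Some related facts are known. El Karoui [9] showed that elliptical noise enters a kernel matrix, to first order, through the sum of the squared noise levels of the two points. For the heat kernel this is a diagonal scaling, which Landa, Coifman and Kluger [10] remove by doubly stochastic normalization. We use both ideas. Their approximations do not reach the relative order $1/p$ at which the scores carry the class information. Failures of Gaussian universality have also been found for linear classifiers [11, 12].

We prove three results, under Assumptions 1 and 2 below.

(i) Theorem 1 gives the scores for non-Gaussian mixtures, provided that the norms concentrate or that $f$ is the heat kernel. It needs no independence between coordinates, asks for two derivatives of $f$ instead of three, and allows a growing class separation. The main theorem of [1, 2] is a special case.

(ii) When the norms concentrate and have the same law in all classes, Theorem 2 finds the exact order of their fluctuations at which the algorithm breaks down, and the limit law at that order. Distance concentration is therefore not sufficient for the predictions of [1], even when the class means and covariances match the Gaussian ones.

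(iii) When the norms have a common law with a non-atomic limit, Theorem 3 shows that only exponentials, among analytic kernels, can do better than chance. The heat kernel does so in the example of Section 4. Distance concentration is therefore not necessary either.

## 2. OPTIMIZATION FRAMEWORK

The vectors $x_1,\dots,x_n\in\mathbb R^p$ belong to classes $\mathcal C_1,\dots,\mathcal C_K$, of sizes $n_1,\dots,n_K$. Let $L_a$ index the $n_{[l]a}$ labeled points of $\mathcal C_a$, let $L=\bigcup_aL_a$ have size $n_{[l]}$, and let $U$ index the $n_{[u]}$ unlabeled points. Every class has unlabeled points.

Set $W_{ij}=f(\|x_i-x_j\|^2/p)$ for $i\ne j$, $W_{ii}=w_0$ and $D_i=\sum_jW_{ij}$. Here $w_0\ge0$ is any constant; in [1] it is $f(0)$. The score matrix $F$ minimizes
$$\sum_{a=1}^K\sum_{i,j}W_{ij}\,(D_i^\alpha F_{ia}-D_j^\alpha F_{ja})^2$$
subject to $F_{ja}=1_{\{j\in L_a\}}$ for $j\in L$. Equivalently,
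$$\sum_jW_{ij}\,(D_i^\alpha F_{ia}-D_j^\alpha F_{ja})=0,\qquad i\in U. \tag{1}$$

As in [1], $x_i$ is assigned to the class that maximizes $\hat F_{ia}=npF_{ia}/n_{[l]a}$. Only differences between classes matter. For any quantity $X_a$ indexed by the classes we write $X_{ab}=X_a-X_b$, and likewise $\hat F_{i,ab}=\hat F_{ia}-\hat F_{ib}$. The exponent $\alpha$ may depend on $n$ and is always bounded.

## 3. MODEL AND THEORETICAL RESULTS

### 3.1. Model and assumptions

The $x_i$ are independent. Those of $\mathcal C_a$ have a law $P_a$, depending on $p$, with mean $\mu_a$ and covariance $C_a$. Let
$$P=\sum_a\frac{n_a}nP_a,\qquad P_L=\sum_a\frac{n_{[l]a}}nP_a .$$
We write $r=\|x\|^2/p$, and similarly $r'$ and $r_i$ for $x'$ and $x_i$. The algorithm is translation invariant, so the origin may be chosen freely.

**Assumption 1** (Data)**.** *$K$ is fixed, $p/n\to c_0\in(0,\infty)$, $n_{[l]a}/n\to c_{[l]a}>0$ and $c_{[l]}=\sum_ac_{[l]a}<1$. Under each $P_a$:*

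1. *$\sup_{\|v\|=1}\mathbb E|v^T(x-\mu_a)|^3=O(1)$.*
2. *$\Lambda:=1+\max_c\|\mu_c\|^2=o(\sqrt p)$.*
3. *$r$ lies in a fixed compact interval $J\subset(0,\infty)$ of positive length.*

**Assumption 2** (Kernel function)**.** *On $[0,4\max J]$, $f$ is Borel and lies between two positive constants. It is twice continuously differentiable in a neighborhood of $2J=J+J$. We set $g=\log f$.*

The Gaussian setting of [1, 2], in which distances converge to $\tau>0$, reduces to this one. Place the origin at the mean of the mixture and take for $J$ a small interval around $\tau/2$. Condition each class on $r\in J$, and modify $f$ away from $\tau$ while keeping $w_0$. This changes the law of the data and of $W$ by $o(1)$ in total variation, and the class moments by exponentially small amounts.

Throughout, $\|\cdot\|_q$ is the $L^q$ norm over all randomness, with the free variables $x,x'$ drawn from $P$ independently of each other and of the sample. Two sequences of random vectors are *asymptotically equal in law* if the bounded Lipschitz distance between their laws tends to zero.

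### 3.2. Principle and results

When the norms concentrate slowly, no Taylor expansion of fixed order around $f(\tau)$ is accurate to $o(1/p)$. We expand instead around the rank-one matrix formed by the population degrees. A first-order approximation in this spirit is used for PageRank on expander graphs in [13].

Given a symmetric kernel $w(x,x')>0$, define
$$d(x)=\int w(x,\cdot)\,dP,\qquad \bar d=\int d\,dP,\qquad \omega=\frac d{\bar d},$$
$$\rho(x,x')=\frac{w(x,x')}{\bar d\,\omega(x)\omega(x')}-1,\qquad \delta=\|\rho\|_2 .$$
Thus $\delta$ measures the distance of $w$ from a product kernel, and
$$\int\omega\,dP=1,\qquad\int\rho(x,\cdot)\,\omega\,dP=0. \tag{2}$$
Let $\gamma=\int\omega\,dP_L$, and let $\Pi=\omega P_L/\gamma$, a probability measure. For any kernel $k$, put $k^\Pi(x,x')=k(x,x')-\int k(\cdot,x')\,d\Pi$. Finally, let
$$S_a(x)=\frac p{n_{[l]a}}\sum_{j\in L_a}\omega(x_j)^{1+\alpha}\left[\frac1\gamma+\rho^\Pi(x,x_j)+\frac\alpha{n\gamma}\Big(\frac{w_0}{d(x_j)}-\omega(x_j)\Big)\right]. \tag{3}$$

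**Proposition 1.** *Let the sample sizes be as in Assumption 1, and let the laws $P_a$ be arbitrary. Let $W_{ij}=w(x_i,x_j)$ for $i\neq j$, where $w$ may depend on $n$ and lies between two fixed positive constants. If $\varepsilon:=\delta+n^{-1/2}\to0$, then for $i\in U$,*
$$\omega(x_i)^\alpha\hat F_{i,ab}=S_{ab}(x_i)+O_P\big(\varepsilon\,(\|S_{ab}\|_2+\sqrt n\,\varepsilon)\big).$$

The error is relative to the size of the score, which is why $\delta$ may vanish at any speed.

We apply this to $w(x,x')=f(\|x-x'\|^2/p)$ and compare with the *radial kernel* $w^\circ(x,x')=f(r+r')$. Objects built from $w^\circ$ carry a superscript $\circ$. We write $T_a(r)$ for the sum (3) built from $w^\circ$. It involves the data only through their norms.

Consider the following two cases.

**(A)** $r\to\tau/2$ in probability under $P$. Set $\theta_k=f^{(k)}(\tau)/f(\tau)$ for $k=1,2$.

**(B)** $g$ is affine on $2J$, as for the heat kernel. Let $\theta_1$ be its slope and $\theta_2=\theta_1^2$.

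With $\hat\mu_a$ the average of the labeled points of $\mathcal C_a$, define
$$V_a(x)=-2\theta_1x^T\mu_a+2\theta_2\frac{x^TC_ax}p,\qquad M_a=V_a-\int V_a\,d\Pi^\circ,$$
$$N_a(x)=-2\theta_1x^T(\hat\mu_a-\mu_a).$$

**Theorem 1.** *Let Assumptions 1–2 hold, together with (A) or (B). Put $B=\Lambda+\sqrt p\,\delta^\circ+\|T_{ab}\|_2$. Then for $i\in U$,*
$$\omega^\circ(r_i)^\alpha\hat F_{i,ab}=M_{ab}(x_i)+N_{ab}(x_i)+T_{ab}(r_i)+O_P(|1+\alpha|\Lambda)+o_P(B). \tag{4}$$
*Conditionally on $x_i$, the vector $(N_a(x_i))_a$ is asymptotically equal in law to a vector of independent variables*
$$N^*_{ia}\sim\mathcal N\big(0,\ 4\theta_1^2\,x_i^TC_ax_i/n_{[l]a}\big).$$

Here $M=O_P(\Lambda)$ carries the class means and covariances, and $N=O_P(1)$ is the error made in estimating the means. To evaluate $T$ in case (A), we fix a scale for the norms.

**Assumption 3** (Scale of the norms)**.** *We have $r=\tau_p/2+\sigma s$, where $\tau_p\in2J$, $\tau_p\to\tau$, $0<\sigma\to0$, and every moment of $s$ under $P$ is bounded in $p$. For some $m\ge2$, $g$ is $C^m$ near $2J$ and $g^{(k)}(\tau_p)=0$ for $2\le k<m$.*

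For $m=2$ this puts no further condition on $f$. With $\mathbb E_L$ the expectation under $(n/n_{[l]})P_L$, let
$$H(s,s')=\frac{g^{(m)}(\tau)}{m!}\sum_{k=1}^{m-1}\binom mk\big(s^{m-k}-\mathbb E_Ls^{m-k}\big)\,s'^k .$$

**Corollary 1.** *Let Assumptions 1–3 hold with $m=2$, $\sigma=p^{-1/2}$ and $\Lambda=O(1)$. Let $\alpha=-1+\beta/\sqrt p$ with $\beta=O(1)$, and let $t_a=\int s\,dP_a$. Then*
$$\hat F_{i,ab}=M_{ab}(x_i)+N_{ab}(x_i)+\Big(g''(\tau)(s_i-\mathbb E_Ls)+\frac{\beta\theta_1}{c_{[l]}}\Big)t_{ab}+o_P(1). \tag{5}$$
*In the Gaussian setting of [1, 2], for $x_i\in\mathcal C_b$, the score differences are therefore asymptotically equal in law to those of a Gaussian vector with mean and covariance*
$$-2\theta_1\tilde\mu_a^T\tilde\mu_b+2\theta_2\frac{\operatorname{tr}\tilde C_a\tilde C_b}p+g''(\tau)\tilde t_a\tilde t_b+\frac{\beta\theta_1}{c_{[l]}}t_a,$$
$$4\theta_1^2\Big(\mu_a^TC_b\mu_{a'}+1_{\{a=a'\}}\frac{\operatorname{tr}C_aC_b}{n_{[l]a}}\Big)+2g''(\tau)^2t_at_{a'}\frac{\operatorname{tr}C_b^2}p .$$
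*A tilde denotes subtraction of the class average with weights $n_{[l]c}/n_{[l]}$.*

Since $g''(\tau)=\theta_2-\theta_1^2$, this is the main theorem of [1], with the trace terms of the mean centered as in [2].

We now let $\sigma$ vary, supposing that the norms carry no class information. The algorithm is said to be *at chance* if
$$\mathbb P(x_i\to\mathcal C_a)-\mathbb P(x_{i'}\to\mathcal C_a)\to0$$
for every $a$ and all $i,i'\in U$, whatever their classes. Its accuracy, averaged over the classes, then tends to $1/K$.

**Theorem 2.** *Let Assumptions 1–3 hold with $f'(\tau)<0$ and $g^{(m)}(\tau)\ne0$. Suppose that $s$ has the same law in all classes, converging weakly to a non-atomic law $\nu$. Put $\lambda=\sqrt p\,\sigma^m$.*

*(i) If $\lambda/\Lambda\to0$ and $\alpha=-1+O(p^{-1/2})$, then*
$$\hat F_{i,ab}=M_{ab}(x_i)+N_{ab}(x_i)+o_P(\Lambda).$$
*If moreover $K=2$ and $\|\mu_1-\mu_2\|^2\asymp\Lambda\to\infty$, the error probability tends to zero.*

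*(ii) Let $\Lambda=O(1)$, $\lambda\to\lambda_\infty\in(0,\infty)$ and $\alpha=-1+O(p^{-1/2})$. The score differences at any fixed number of unlabeled points are jointly asymptotically equal in law to those of*
$$M_a(x_i)+N^*_{ia}+\lambda_\infty\sqrt{c_0/c_{[l]a}}\;\zeta_a(s_i). \tag{6}$$
*Given these points, all the $N^*_{ia}$ are independent. The $\zeta_a$ are independent centered Gaussian processes, independent of everything else, with covariance $\operatorname{Cov}_\nu(H(s,\cdot),H(\tilde s,\cdot))$.*

*(iii) If $\lambda/\Lambda\to\infty$, the algorithm is at chance for every bounded sequence $\alpha$.*

For $\Lambda=O(1)$ the critical scale is $\sigma\asymp p^{-1/(2m)}$, which is $p^{-1/4}$ when $g''(\tau)\neq0$. The processes $\zeta_a$ are shared by all unlabeled points, so their effect need not average out in the error rate. A flatter $g$ tolerates larger fluctuations, and the last theorem treats the extreme case.

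**Theorem 3.** *Let Assumptions 1–2 hold. Suppose that $r$ has the same law $\nu_p$ in all classes, converging weakly to a non-atomic law $\nu$.*

*(i) If $f$ is real analytic near $2J$ and $g$ is not affine on $2J$, the algorithm is at chance for every bounded sequence $\alpha$.*

*(ii) Let $g$ be affine on $2J$ with nonzero slope, and put $\beta=\sqrt p\,(1+\alpha)$. If $|\beta|/\Lambda\to\infty$, the algorithm is at chance. If $\beta/\Lambda\to0$, then*
$$\hat F_{i,ab}=\omega^\circ(r_i)\big(M_{ab}(x_i)+N_{ab}(x_i)\big)+o_P(\Lambda).$$

Part (i) applies, for instance, to the Laplace kernel $e^{-\sqrt u}$ and the Cauchy kernel $1/(1+u)$. In [2], kernels with $g''(\tau)>0$ are preferred to the heat kernel because they detect differences of traces through the last term of (5). Theorems 2 and 3 show the cost of that choice: the same curvature transmits the sampling noise of the labeled norms.

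## 4. AN EXPLICIT EXAMPLE

Let $K=2$, $n_{[l]1}=n_{[l]2}$, $p/n_{[l]}\to c$, $\alpha=-1$, and
$$x=\pm\mu+\sqrt{1+p^{-\vartheta}t}\;z,\qquad0\le\vartheta<1 .$$
Here $z$ is uniform on the sphere of radius $\sqrt p$, $t$ is independent and uniform on $[-\frac12,\frac12]$, and $\|\mu\|>0$ is fixed. For every $\vartheta$, the classes have exactly the means and covariances of $\mathcal N(\pm\mu,I_p)$. For $\vartheta>0$, all normalized squared distances converge uniformly to $\tau=2$.

Let $Q$ be the standard Gaussian tail and $\kappa=\|\mu\|^2/\sqrt{\|\mu\|^2+c}$. The Gaussian theory predicts the error $Q(\kappa)$. The true limiting error probabilities are as follows.

| | $f(u)=1/(1+u)$ | $f(u)=e^{-u}$ |
|---|---|---|
| $\vartheta>1/4$ | $Q(\kappa)$ | $Q(\kappa)$ |
| $\vartheta=1/4$ | $\mathbb E\,\mathcal R(\zeta)$ | $Q(\kappa)$ |
| $0<\vartheta<1/4$ | $1/2$ | $Q(\kappa)$ |
| $\vartheta=0$ | $1/2$ | $\mathbb E\,Q(\kappa/\sqrt{1+t})$ |

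Here $\zeta\sim\mathcal N(0,1)$ and
$$\mathcal R(\zeta)=\int_{-1/2}^{1/2}Q\left(\frac{\|\mu\|^2+\sqrt{c/432}\;\zeta t}{\sqrt{\|\mu\|^2+c}}\right)dt .$$

To verify the table, note that the two classes are mirror images. Hence $r$ has the same law in both, $\int x\,d\Pi^\circ=0$ and $M_{12}(x)=4|\theta_1|x^T\mu$. Given $t$, and for $x\in\mathcal C_1$, the variable $(M_{12}+N_{12})/(4|\theta_1|)$ is asymptotically Gaussian with mean $\|\mu\|^2$ and variance $(1+p^{-\vartheta}t)(\|\mu\|^2+c)$.

For the heat kernel, $\rho^\circ=0$ and only the last term of (3) contributes to $T_{12}$. Thus $\|T_{12}\|_2=O(n^{-1/2})$, and Theorem 1 gives the right column.

For the Cauchy kernel we use Theorems 2 and 3, whose proofs give centered symmetric limits in the chance regimes. If $\vartheta>0$, then $s=t+o_P(1)$, $\theta_1=-1/3$ and $H(s,s')\to ss'/9$. At $\vartheta=1/4$, the last term of (6) adds $\sqrt{c/432}\,\zeta t$ to the variable above.

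At $\vartheta=1/4$, Theorem 2(ii) also shows that any $k$ distinct unlabeled points are all misclassified with probability tending to $\mathbb E\,\mathcal R(\zeta)^k$. By the method of moments, *the fraction of misclassified points converges in law to $\mathcal R(\zeta)$*. This limit is not constant, since $\mathcal R(0)=Q(\kappa)$ and $\mathcal R(\pm\infty)=1/2$.

Finally, let $\vartheta=0$ and $1\ll\|\mu\|^2\ll\sqrt p$. By Theorem 3, the error of the heat kernel tends to $0$, while that of the Cauchy kernel tends to $1/2$.

## 5. CONCLUDING REMARKS

Under Theorem 1, the score is the sum of a term driven by the class moments, a Gaussian estimation noise, and a radial term. For the Gaussian mixtures of [1], the sampling noise of the radial term is negligible. In the setting of Theorem 2 it has order $\sqrt p\,\sigma^m$, and the algorithm is at chance once this dominates $\Lambda$. The heat kernel with $\alpha=-1$ cancels this noise.

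Our results require norms of order $\sqrt p$ and weights bounded below. They therefore do not cover heavy-tailed norms or nearest neighbor graphs. Theorems 2 and 3 also require the same law of the norm in all classes, which Theorem 1 does not.

## APPENDIX: PROOFS

The letter $C$ denotes constants independent of $n$. Fix $a\ne b$ and put
$$y_j=\frac{1_{\{j\in L_a\}}}{n_{[l]a}}-\frac{1_{\{j\in L_b\}}}{n_{[l]b}},\qquad\Phi_k=n\Big(\frac{F_{ka}}{n_{[l]a}}-\frac{F_{kb}}{n_{[l]b}}\Big).$$
Then $\sum_jy_j=0$ and $|y_j|\le C/n$. Also $\Phi_j=ny_j$ on $L$ and $\Phi_i=\hat F_{i,ab}/p$ on $U$. We use freely that $P_c\le CP$, that $\Pi\le CP$, that $\rho$ is bounded, and that $d$, $\omega$, $\gamma$ and $D_k/n$ lie between positive constants.

### A. Proof of Proposition 1

Let $\Gamma=\|S_{ab}\|_2/p+\varepsilon/\sqrt n$, so that $\Gamma\ge1/n$. We must show that
$$\omega(x_i)^\alpha\Phi_i=S_{ab}(x_i)/p+O_P(\varepsilon\Gamma).$$

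Write $\omega_k=\omega(x_k)$ and $W_{jk}=\bar d\,\omega_j\omega_k(1+E_{jk})$. Thus $E_{jk}=\rho(x_j,x_k)$ for $j\ne k$, and $\omega_jE_{jj}=w_0/d(x_j)-\omega_j$. For a vector $v$ and an index set $I$, put
$$\langle v\rangle_I=\frac1n\sum_{k\in I}\omega_kv_k,\qquad|v|_I^2=\frac1n\sum_{k\in I}v_k^2,\qquad A_I=\langle1\rangle_I,$$
and omit $I$ when it contains all indices. Set
$$e_k=\frac1n\sum_jE_{kj}\omega_j,\qquad z_j=y_j\omega_j^{1+\alpha},\qquad Z=\sum_jz_j,\qquad h_k=(Ez)_k .$$
Then $D_k=n\bar d\,\omega_k(A+e_k)$.

*Step 1: moment bounds.* Let $h(x)=\sum_jz_j\rho(x,x_j)$, and let $\psi(x)$ be its expectation over the sample. By (3),
$$S_{ab}(x)/p=h(x)-\int h\,d\Pi+Z/\gamma+O(1/n).$$
Integrating against $\Pi$ isolates $Z/\gamma$. Subtracting the integral against $\omega P$ isolates $h$, by (2). Hence
$$\|Z\|_2+\|h(x)\|_2+\|\psi\|_2\le C(\|S_{ab}\|_2/p+1/n)\le C\Gamma. \tag{7}$$

Given $x_k$, the mean of $h_k$ is $\psi(x_k)+O(1/n)$, and that of $e_k$ is $O(1/n)$ by (2). Both have conditional variance at most $Cn^{-1}\int\rho(x_k,\cdot)^2dP$. With $\epsilon_k^2=n^{-1}\sum_jE_{kj}^2$, we obtain uniformly in $k$
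$$\|h_k\|_2\le C\Gamma,\qquad\|e_k\|_2\le C\varepsilon/\sqrt n,\qquad\|\epsilon_k\|_2\le C\varepsilon .$$
In particular, $\max_k|e_k|\le(\sum_ke_k^2)^{1/2}=O_P(\varepsilon)$.

*Step 2: the linear system.* Put $u_k=\omega_k^\alpha(1+e_k/A)^\alpha\Phi_k$, which is proportional to $D_k^\alpha\Phi_k$. Put $q_j=z_j(1+e_j/A)^\alpha$, which equals $\omega_ju_j/n$ on $L$ and vanishes on $U$. Equation (1) becomes
$$Au_i=\langle u\rangle+h_i+R_i,\qquad i\in U, \tag{8}$$
$$R_i=(E(q-z))_i+\frac1n\sum_{k\in U}E_{ik}\omega_ku_k-e_iu_i .$$
Since $1+e_j/A$ lies between positive constants, $|q_j-z_j|\le C|e_j|/n$. The Cauchy–Schwarz inequality gives
$$|R_i|\le C\epsilon_i(|e|+|u|_U)+|e_iu_i|,\qquad|R|_U\le O_P(\varepsilon)(\Gamma+|u|_U). \tag{9}$$
The symmetry of $E$ gives $\sum_jz_je_j=\langle h\rangle$. By Taylor's formula,
$$A\sum_jq_j=AZ+\alpha\langle h\rangle+O(|e|^2),\qquad|e|^2=O_P(\varepsilon\Gamma).$$
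Insert (8) into $\langle u\rangle=\sum_jq_j+\langle u\rangle_U$ to get
$$A_L\langle u\rangle=AZ+(1+\alpha)\langle h\rangle-\langle h\rangle_L+\langle R\rangle_U+O_P(\varepsilon\Gamma). \tag{10}$$

From (8)–(10), $|u|_U\le O_P(\Gamma)+O_P(\varepsilon)|u|_U$. As $\varepsilon\to0$, this gives $|u|_U=O_P(\Gamma)$. Then $|R|_U=O_P(\varepsilon\Gamma)$ and $\langle u\rangle=O_P(\Gamma)$. For a given $i\in U$, (8) and (9) now yield $u_i=O_P(\Gamma)$ and $R_i=O_P(\varepsilon\Gamma)$.

*Step 3: the averages of $h$.* Let $\Theta=n^{-1}\sum_jz_j\omega_jE_{jj}$, which is $O(1/n)$. We claim that
$$\langle h\rangle=\Theta+O_P(\varepsilon\Gamma),\qquad\langle h\rangle_L=\Theta+\gamma\int h\,d\Pi+O_P(\varepsilon\Gamma). \tag{11}$$
For $I=L$ or $I=\{1,\dots,n\}$, the difference $\langle h\rangle_I-\Theta$ is the sum over $k\in I$ and $j\ne k$ of
$$X_{jk}=n^{-1}z_j\omega_k\rho(x_k,x_j),\qquad\|X_{jk}\|_2\le C\delta/n^2 .$$
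We split this sum into three parts by Hoeffding's decomposition [14].

- The sum of the $\mathbb E(X_{jk}\mid x_j)$ equals $\gamma\int h\,d\Pi$ if $I=L$, and $0$ otherwise by (2). In both cases the missing terms $k=j$ cause an error $O_P(\delta/n)$.
- For each $k$, the sum over $j$ of $\mathbb E(X_{jk}\mid x_k)-\mathbb EX_{jk}$ is the centered version of $n^{-1}\omega_k(\psi(x_k)+O(1/n))$. These variables are independent, so their sum is $O_P(\Gamma/\sqrt n)$.
- The remaining terms are centered in each of $x_j$ and $x_k$. They are orthogonal for distinct pairs $\{j,k\}$, so their sum is $O_P(\delta/n)$.

Both $\delta/n$ and $\Gamma/\sqrt n$ are at most $\varepsilon\Gamma$, which proves (11).

Finally, $A=1+O_P(n^{-1/2})$ and $A_L=\gamma+O_P(n^{-1/2})$. So (8), (10) and (11) give
$$u_i=h(x_i)-\int h\,d\Pi+\frac{Z+\alpha\Theta}\gamma+O_P(\varepsilon\Gamma)=\frac{S_{ab}(x_i)}p+O_P(\varepsilon\Gamma).$$
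Since $\omega_i^\alpha\Phi_i=u_i(1+O(|e_i|))$, the proof is complete. ∎

### B. Separating the norms from the inner products

For a kernel $k$, let
$$\|k\|_*=\sup_{|\chi|\le1}\Big\|\int k(x,x')\chi(x')P(dx')\Big\|_2 .$$
Computing the mean and variance given $x$ shows that, for bounded $\chi$,
$$\Big\|\sum_jy_j\chi(x_j)k(x,x_j)\Big\|_2\le C\|\chi\|_\infty\big(\|k\|_*+\|k\|_2/\sqrt n\big). \tag{12}$$
The same bound holds with $k^{\Pi^\circ}$ on the left. Put
$$\xi=\frac{x^Tx'}p,\qquad\eta=\frac{w-w^\circ}{\bar d^\circ\omega^\circ(r)\omega^\circ(r')},\qquad\eta_0=-2\theta_1\xi+2\theta_2\xi^2 .$$

**Lemma 1.** *Under Assumptions 1–2, $\|\eta\|_3=O(p^{-1/2})$ and $\|\eta\|_*=O(\Lambda/p)$. If (A) or (B) also holds, then $\|\eta-\eta_0\|_2=o(p^{-1/2})$ and $\|\eta-\eta_0\|_*=o(\Lambda/p)$.*

*Proof.* We have $\|x-x'\|^2/p=r+r'-2\xi$. By Taylor's formula and the boundedness of $f$,
$$\eta=-2\varphi_1\xi+(2\varphi_2+\varsigma)\xi^2,\qquad\varphi_k(r,r')=\frac{f^{(k)}(r+r')}{\bar d^\circ\omega^\circ(r)\omega^\circ(r')} .$$
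Here $\varsigma$ is bounded and tends to zero uniformly as $\xi\to0$. The functions $\xi$, $\varphi_1$, $\partial_r\varphi_1$ and $\varphi_2$ are bounded. In case (B), $\varphi_k=\theta_k$. In case (A), $d^\circ(t)\to f(t+\tau/2)$ uniformly on $J$, so $\varphi_k(r,r')$ and $\varphi_k(\tau/2,r')$ tend to $\theta_k$ in probability.

*Moments.* For deterministic $v$, Assumption 1 gives
$$\|v^Tx\|_3\le C\|v\|+\max_c|v^T\mu_c|\le C\sqrt\Lambda\,\|v\|. \tag{13}$$
Let $Y(x)=\max_c|x^T\mu_c|$. Then $\|Y\|_3\le C\Lambda$, $Y\le C\sqrt{p\Lambda}$, and
$$\Big(\int|\xi|^3P(dx')\Big)^{1/3}\le C\,\frac{\sqrt p+Y(x)}p .$$
So $\|\eta\|_3\le C\|\xi\|_3=O(p^{-1/2})$. In cases (A) and (B), $\eta-\eta_0$ is $\xi$ times a bounded variable that tends to zero in probability. Hölder's inequality gives $\|\eta-\eta_0\|_2=o(p^{-1/2})$. Likewise $\|\xi^2\|_2=o(p^{-1/2})$.

*Quadratic term.* For a uniformly bounded kernel $\varphi$, Hölder's inequality in $x'$ gives
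$$\|\varphi\xi^2\|_*\le C\|\varphi\|_3/p+C\|Y^2\|_2/p^2=C\|\varphi\|_3/p+o(\Lambda/p).$$
Apply this to $\varphi=2\varphi_2+\varsigma$ for the first claim, and to $\varphi=2(\varphi_2-\theta_2)+\varsigma$ for the second.

*Linear term.* Let $\varphi$ be $\varphi_1$ or $\varphi_1-\theta_1$, and let $|\chi|\le1$. Then
$$\int\varphi\,\xi\,\chi(x')P(dx')=\frac{x^Tv(r)}p,\qquad v(t)=\int\varphi(t,r')\chi(x')\,x'\,P(dx').$$
By (13), $\|v(t)\|\le C\sqrt\Lambda\,\|\varphi(t,r')\|_2$ and $\|v'(t)\|\le C\sqrt\Lambda$. The vector $v(r)$ depends on $x$, so we write, for $t_0\in J$,
$$|x^Tv(r)|\le|x^Tv(t_0)|+|r-t_0|^{1/2}\Big(\int_J|x^Tv'(t)|^2dt\Big)^{1/2}.$$
The last factor has $L^3$ norm $O(\Lambda)$, by (13) and Minkowski's inequality. Hence
$$\|x^Tv(r)\|_2\le C\Lambda\big(\|\varphi(t_0,r')\|_2+\|r-t_0\|_3^{1/2}\big).$$
This is always $O(\Lambda)$. In case (A) it is $o(\Lambda)$ for $\varphi=\varphi_1-\theta_1$ and $t_0=\tau/2$. In case (B), $\varphi_1-\theta_1=0$. ∎

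### C. Proof of Theorem 1

We have $\delta^\circ\to0$ in case (A) by bounded convergence, and $\delta^\circ=0$ in case (B).

Let $\ell(x)=\int\eta(x,\cdot)\,\omega^\circ dP$ and $\bar\ell=\int\ell\,\omega^\circ dP$. By (2), $d=d^\circ(1+\ell)$ and $\bar d=\bar d^\circ(1+\bar\ell)$. Therefore
$$1+\rho=\frac{(1+\rho^\circ+\eta)(1+\bar\ell)}{(1+\ell(x))(1+\ell(x'))}.$$
With $\Xi=|\bar\ell|+|\ell(x)|+|\ell(x')|$, this gives
$$\rho=\rho^\circ+\eta+\bar\ell-\ell(x)-\ell(x')+k,\qquad|k|\le C(|\rho^\circ|+|\eta|+\Xi)\,\Xi\le C\,\Xi. \tag{14}$$

By Lemma 1, $\|\Xi\|_2=O(\Lambda/p)$. It follows that
$$\|k\|_2=O(\Lambda/p),\qquad\|k\|_1=o(\Lambda/p),\qquad\delta\le\delta^\circ+O(p^{-1/2}).$$
It also follows that $d-d^\circ$, $\omega-\omega^\circ$, $\gamma-\gamma^\circ$ and $d(\Pi-\Pi^\circ)/dP$ have $L^2$ norm $O(\Lambda/p)$. Using (12) for the term $\eta$, we deduce that $\|S_{ab}-T_{ab}\|_2=O(\Lambda)$.

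The error in Proposition 1 is thus $o_P(B)$. As $\hat F_{i,ab}=O_P(B)$, we may also replace $\omega(x_i)^\alpha$ by $\omega^\circ(r_i)^\alpha$.

It remains to evaluate $S_{ab}(x_i)-T_{ab}(r_i)$. Let $z_j^\circ=y_j\omega^\circ(r_j)^{1+\alpha}$ and $Z^\circ=\sum_jz_j^\circ$. By (7) applied to $w^\circ$, $Z^\circ=O_P(B/p)$. We take the three terms of (3) in turn.

The first contributes
$$p(Z-Z^\circ)/\gamma+pZ^\circ(1/\gamma-1/\gamma^\circ)=O_P(|1+\alpha|\Lambda)+o_P(B).$$
The third contributes $O_P(\Lambda/p)$.

In the second, replacing $z_j$ by $z_j^\circ$ and $\Pi$ by $\Pi^\circ$ costs $O_P(\Lambda\delta)$, by the Cauchy–Schwarz inequality. Now insert (14).

- The term $\rho^\circ$ cancels against $T_{ab}$.
- The terms $\bar\ell$ and $\ell(x')$ vanish under $k\mapsto k^{\Pi^\circ}$.
- The term $\ell(x)$ contributes $pZ^\circ\,O_P(\Lambda/p)=o_P(B)$.
- The term $k$ contributes $o_P(\Lambda)$, by its $L^1$ bound.
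- Replacing $\eta$ by $\eta_0$ costs $o_P(\Lambda)$, by (12) and Lemma 1.
- Replacing then $z_j^\circ$ by $y_j$ costs $O_P(|1+\alpha|\Lambda)$, by (12) with $\chi=(\omega^\circ)^{1+\alpha}-1$.

We are left with $p\sum_jy_j\eta_0^{\Pi^\circ}(x_i,x_j)$. Let $\bar x=\int x\,d\Pi^\circ$, so that $\|\bar x\|\le C\sqrt\Lambda$ by (13). The linear part is $-2\theta_1(x_i-\bar x)^T(\hat\mu_a-\hat\mu_b)$, and
$$\bar x^T(\hat\mu_a-\mu_a)=O_P(\sqrt{\Lambda/n})=o_P(1).$$
In the quadratic part, each class average may be replaced by its expectation, at an $L^2$ cost $Cp\|\xi^2\|_2/\sqrt n=o(1)$. That expectation is
$$p\int\xi^2P_a(dx')=\frac{x^TC_ax+(x^T\mu_a)^2}p,$$
and $\|(x^T\mu_a)^2\|_1/p=O(\Lambda^2/p)=o(1)$. The total is $M_{ab}(x_i)+N_{ab}(x_i)+o_P(1)$, which proves (4).

Given $x_i$, the variables $x_i^T(x_j-\mu_a)/\sqrt p$, $j\in L_a$, are independent and centered. Their third absolute moments are bounded uniformly in $x_i$, because $r_i\in J$. Lyapunov's theorem gives the last assertion. ∎

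### D. The radial term and proof of Corollary 1

Below, $o_2(\cdot)$ denotes a remainder measured in $L^2$.

**Lemma 2.** *Under Assumptions 1–3, $\|\rho^\circ\|_4=O(\sigma^m)$. Moreover, for some function $\phi$ of $r$ alone,*
$$\omega^\circ(r')^{1+\alpha}(\rho^\circ)^{\Pi^\circ}(r,r')=\sigma^mH(s,s')+\phi(r)+o_2(\sigma^m),$$
$$\omega^\circ(r')^{1+\alpha}=1+(1+\alpha)\big[\theta_1\sigma(s'-\mathbb Es')+o_2(\sigma)\big].$$

*Proof.* The second formula follows from
$$d^\circ(r)=f(\tau_p)+f'(\tau_p)\sigma(s+\mathbb Es)+O(\sigma^2(1+s^2)).$$
For the first, write
$$f(r+r')=\frac{f(\tau_p+\sigma s)f(\tau_p+\sigma s')}{f(\tau_p)}\,e^\Delta,\qquad\Delta=\int_0^{\sigma s}\!\!\int_0^{\sigma s'}g''(\tau_p+t+t')\,dt'\,dt .$$
By Taylor's formula for $g''$, the continuity of $g^{(m)}$ and the moment bounds on $s$,
$$\Delta=\frac{g^{(m)}(\tau)}{m!}\sigma^m\big[(s+s')^m-s^m-s'^m\big]+o(\sigma^m)\quad\text{in }L^4 .$$

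Apply the identity (14) to $w^\circ$, taking the product kernel above as the reference. The reference has $\rho=0$, and the corresponding $\eta$ is $e^\Delta-1$, so $\|\eta\|_4+\|\Xi\|_4=O(\sigma^m)$. Hence $\|\rho^\circ\|_4=O(\sigma^m)$. Also, $\rho^\circ-\Delta$ is a function of $r$, plus a function of $r'$, plus a term of $L^2$ norm $O(\sigma^{2m})$.

The map $k\mapsto k^{\Pi^\circ}$ removes the function of $r'$. Finally, $\omega^\circ$ is bounded and tends to $1$ in probability. So $\int s^kd\Pi^\circ=\mathbb E_Ls^k+o(1)$, and the factor $\omega^\circ(r')^{1+\alpha}$ can be dropped by Hölder's inequality. ∎

*Proof of Corollary 1.* Here $H(s,s')=g''(\tau)(s-\mathbb E_Ls)s'$, $\gamma^\circ\to c_{[l]}$ and $\sum_jy_js_j=t_{ab}+o_2(1)$. The third term of (3) contributes $o_2(1)$, because $d^\circ$ and $\omega^\circ$ tend to constants. Lemma 2 then shows that $T_{ab}(r_i)$ is the third term of (5) up to $o_2(1)$, and that $B=O(1)$. Theorem 1 gives (5).

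For Gaussian $x_i=\mu_b+z$, we have
$$\frac{x_i^TC_ax_i}p=\frac{\operatorname{tr}C_aC_b}p+o_P(1),\qquad s_i=t_b+\frac{\|z\|^2-\operatorname{tr}C_b}{\sqrt p}+o_P(1),$$
and $\int V_a\,d\Pi^\circ=\mathbb E_LV_a+o(1)$. The last quadratic form is asymptotically $\mathcal N(0,2\operatorname{tr}C_b^2/p)$, by Lyapunov's theorem.

Write $z=C_b^{1/2}z_0$ with $z_0$ standard Gaussian. Removing from $z_0$ its projection on the span of the $C_b^{1/2}\mu_a$ changes that quadratic form by $o_P(1)$. So it is asymptotically independent of the Gaussian vector $(z^T\mu_a)_a$. Collecting terms, and dropping those that do not depend on $a$, gives the stated mean and covariance. ∎

### E. Proof of Theorem 2

The $r_j$ are now identically distributed and $\sum_jy_j=0$. So for every radial kernel $k$,
$$\Big\|\sum_jy_jk(r,r_j)\Big\|_2\le C\|k\|_2/\sqrt n. \tag{15}$$
Put $\lambda'=\sqrt p\,\sigma(1+\alpha)$. By Lemma 2 and (15),
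$$T_{ab}(r_i)=\sqrt p\sum_jy_j\Big[\lambda H(s_i,s_j)+\frac{\lambda'\theta_1}{c_{[l]}}s_j\Big]+o_2(1+\lambda+|\lambda'|), \tag{16}$$
and $B=O(\Lambda+\lambda+|\lambda'|)$. In parts (i) and (ii), $\lambda'\to0$.

*(i)* Here $B=O(\Lambda)$ and $T_{ab}=o_P(\Lambda)$, so (4) gives the expansion. By (13), $\bar x=\mathbb E_Lx+o(\sqrt\Lambda)$ in norm. If $K=2$, $\Lambda\to\infty$ and $x_i\in\mathcal C_1$, then
$$\hat F_{i,12}=-2\theta_1\frac{n_{[l]2}}{n_{[l]}}\|\mu_1-\mu_2\|^2+o_P(\Lambda).$$
This is positive with probability tending to one. The other class is treated in the same way.

*(ii)* Here $B=O(1)$. Condition on the chosen unlabeled points. For $j\in L_a$, form the vector whose entries are the $x_i^T(x_j-\mu_a)/\sqrt p$, for the chosen $i$, and the $s_j^k-\mathbb Es^k$, for $1\le k<m$. These vectors are i.i.d. and centered, with bounded third moments.

By (13), the covariance between the entries of two distinct points is
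$$x_i^TC_ax_{i'}/p=O_P\big((\sqrt p+\Lambda)/p\big)=o_P(1).$$
The covariance between the entry of $x_i$ and $s_j^k$ is $x_i^Tv/\sqrt p$, where $v=\int s^k(x-\mu_a)\,dP_a$ has bounded norm. It is therefore $o_P(1)$ too. The multivariate Lyapunov theorem, with (4) and (16), gives (6).

*(iii)* Pass to a subsequence along which $(\lambda,\lambda')/(\lambda+|\lambda'|)\to(v,v')$, so that $v+|v'|=1$. Divide (4) by $\lambda+|\lambda'|$. Every term on the right other than $T_{ab}$ tends to zero in probability.

By (16) and the central limit theorem, the rescaled score differences converge in law to the differences of a vector described as follows. Given $s\sim\nu$, its entries are independent centered Gaussians with variances
$$\frac{c_0}{c_{[l]a}}\operatorname{Var}_{s'\sim\nu}\Big(vH(s,s')+\frac{v'\theta_1}{c_{[l]}}s'\Big),$$
the moments in $H$ being those of $\nu$. The expression inside the variance is a polynomial in $s'$, whose linear coefficient is
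$$\frac{v\,g^{(m)}(\tau)}{(m-1)!}\big(s^{m-1}-\mathbb E_\nu s^{m-1}\big)+\frac{v'\theta_1}{c_{[l]}} .$$
This is a nonzero polynomial in $s$. As $\nu$ is non-atomic, the variances are positive for $\nu$-almost every $s$.

The limit vector thus has no ties almost surely, and its law does not depend on the class of $x_i$. So each $\mathbb P(x_i\to\mathcal C_a)$ has the same limit for all classes of $x_i$. Every subsequence has a further subsequence of this kind, which proves (iii). ∎

### F. Proof of Theorem 3

*(ii)* Here $\rho^\circ=0$ and $\omega^\circ(r)$ is proportional to $e^{\theta_1r}$. Let $\phi_\alpha=((\omega^\circ)^{1+\alpha}-1)/(1+\alpha)$, with $\phi_{-1}=\log\omega^\circ$. By (3) and (15),
$$T_{ab}=\frac{\beta\sqrt p}{\gamma^\circ}\sum_jy_j\phi_\alpha(r_j)+o_2(1),\qquad B=O(\Lambda+|\beta|).$$
If $\beta/\Lambda\to0$, then $\alpha\to-1$ and (4) gives the expansion.

If $|\beta|/\Lambda\to\infty$, then $T_{ab}$ dominates (4). Take a subsequence on which $\alpha$ converges and $\beta$ has constant sign. Then $\phi_\alpha$ converges uniformly to a strictly monotone function, whose variance under $\nu$ is positive. We conclude as in Theorem 2(iii).

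*(i)* Proposition 1 does not apply, since $\delta$ need not vanish. We compare (1) with an integral equation instead. Let $G_p$ solve, on $J\times J$,
$$d^\circ(r)G_p(r,r')-\frac{n_{[u]}}n\int f(r+t)G_p(t,r')\,\nu_p(dt)=f(r+r')\,d^\circ(r')^\alpha. \tag{17}$$
After division by $d^\circ(r)$, the integral operator has norm $n_{[u]}/n$ in the supremum norm, and this stays away from $1$. So $G_p$ exists, is unique, and is bounded and Lipschitz uniformly in $p$.

Put
$$v(r)=\sum_jy_jG_p(r,r_j),\qquad\hat d_k=D_k/n,\qquad u_k=\hat d_k^\alpha\Phi_k .$$
With $\mathcal L$ the restriction of $(D-W)/n$ to $U\times U$, equation (1) reads
$$(\mathcal Lu)_i=\sum_jy_jW_{ij}\hat d_j^\alpha .$$
Let $W^\circ_{jk}=f(r_j+r_k)$, $d_j^\circ=d^\circ(r_j)$ and $\Psi_i=\sum_jy_jW_{ij}^\circ(d_j^\circ)^\alpha$.

*Step 1: $\|(\mathcal Lu)_i-\Psi_i\|_2=O(\Lambda/p)$.* Let $\check d_j=n^{-1}\sum_kW^\circ_{jk}$ and $\Delta_j=\check d_j^\alpha-(d_j^\circ)^\alpha$. Hoeffding's inequality gives $\|\Delta_j\|_6=O(n^{-1/2})$. Lemma 1, used as in (12), gives $\|\hat d_j-\check d_j\|_2=O(\Lambda/p)$. The difference to be bounded equals
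$$\sum_jy_jW_{ij}(\hat d_j^\alpha-\check d_j^\alpha)+\sum_jy_j(W_{ij}-W_{ij}^\circ)(d_j^\circ)^\alpha+\sum_jy_j(W_{ij}-W_{ij}^\circ)\Delta_j+\sum_jy_jW_{ij}^\circ\Delta_j .$$
In $L^2$, the first sum is $O(\Lambda/p)$, and so is the second by (12). The third is $O(1/n)$, by Hölder's inequality and $\|\eta\|_3=O(p^{-1/2})$.

In the fourth, the variables $X_j=W_{ij}^\circ\Delta_j$, $j\in L$, are exchangeable. Since $\sum_jy_j=0$, for distinct $k,k'\in L$,
$$\mathbb E\Big(\sum_jy_jX_j\Big)^2=\big(\mathbb EX_k^2-\mathbb EX_kX_{k'}\big)\sum_jy_j^2=O(n^{-2}).$$

*Step 2: $\|(\mathcal Lv)_i-\Psi_i\|_2=O(1/n)$, where $v_k=v(r_k)$.* For $k\in U$, Hoeffding's inequality gives $\|v_k\|_6=O(n^{-1/2})$. The $L^3$ norms of $\hat d_i-d_i^\circ$ and of $W_{ik}-W^\circ_{ik}$, $k\ne i$, are $O(n^{-1/2})$. So, up to $O(1/n)$ in $L^2$,
$$(\mathcal Lv)_i=d_i^\circ v(r_i)-\frac1n\sum_{k\in U}f(r_i+r_k)v(r_k).$$
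The function $v$ is independent of the unlabeled data. Replacing the last sum by $(n_{[u]}/n)\int f(r_i+t)v(t)\,\nu_p(dt)$ therefore costs $O(1/n)$ in $L^2$. By (17), the result is $\Psi_i$.

*Step 3: stability.* The matrix $\mathcal L$ is a graph Laplacian on $U$ plus the diagonal matrix with entries $n^{-1}\sum_{j\in L}W_{ij}$. These entries are bounded below, so $\|\mathcal L^{-1}\|\le C$. Steps 1 and 2 then give $|u-v|_U=O_P(\Lambda/p)$.

The $i$-th row of $\mathcal L(u-v)$ gives
$$|u_i-v_i|\le C\big(|u-v|_U+|(\mathcal L(u-v))_i|\big)=O_P(\Lambda/p).$$
As $\Lambda=o(\sqrt p)$, we obtain
$$\hat d_i^\alpha\hat F_{i,ab}/\sqrt p=\sqrt p\sum_jy_jG_p(r_i,r_j)+o_P(1).$$
The positive factor $\hat d_i^\alpha$ does not affect the decision.

*Step 4: the limit.* Pass to a subsequence on which $\alpha$ converges. By the Arzelà–Ascoli theorem and uniqueness, $G_p$ converges uniformly to the solution $G$ of the limiting form of (17). From now on, $d^\circ$ and $\alpha$ denote the limits.

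The rescaled score differences converge to the differences of a vector whose entries, given $r\sim\nu$, are independent centered Gaussians with variances $(c_0/c_{[l]a})\operatorname{Var}_\nu G(r,\cdot)$. As in Theorem 2(iii), it suffices to show that these variances are positive for $\nu$-almost every $r$.

Suppose not. Since $\nu$ is non-atomic, there are then infinitely many $r\in J$ for which $G(r,\cdot)$ is constant on $\operatorname{supp}\nu$. Fix $r',r''\in\operatorname{supp}\nu$ and let $\phi=G(\cdot,r')-G(\cdot,r'')$. By (17), $d^\circ\phi$ extends analytically to a neighborhood of $J$. It has infinitely many zeros in $J$, so $\phi=0$. Equation (17) then gives
$$f(r+r')\,d^\circ(r')^\alpha=f(r+r'')\,d^\circ(r'')^\alpha,\qquad r\in J .$$
Hence $g'(r+r')=g'(r+r'')$. For fixed $r\in J$, the analytic function $g'$ is thus constant on the infinite set $r+\operatorname{supp}\nu\subset2J$. So $g$ is affine on $2J$, a contradiction. ∎
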